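\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\newcommand{\EE}{\mathbb E}
\newcommand{\alg}{\mathsf A}
\newcommand{\TT}{\mathsf T}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Near}{\textsc{Near}}
\newcommand{\Rate}{\textsc{Rate}}
\newcommand{\Dist}{\textsc{Distance}}
\newcommand{\Keep}{\textsc{Keep}}
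\newcommand{\Run}{\textsc{Run}}
\allowdisplaybreaks

\title{\huge The Price of Preference Feedback Is Subexponential in the Reward Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dueling bandits replace numerical ratings by comparisons. When rewards range over $[0,B]$, a Bradley--Terry comparison of two distant arms carries almost no information, and known reductions to rating feedback lose a factor $e^{\Theta(B)}$. In this paper, we determine the worst-case loss over all reward classes. We give a black-box reduction, named CG.DB, that needs no structural assumption, and we prove a matching lower bound. If $n$ ratings suffice to reach a fixed average regret and $\log n\ll B\le n^{o(1)}$, then
\[
\exp\Big((1+o(1))\sqrt{\tfrac12B\log n}\Big)
\]
comparisons are sufficient for every class and necessary for some. The price is therefore neither exponential nor polynomial in $B$. Our bounds give a closed formula that also covers smaller $B$ and Plackett--Luce choices among any number of arms. Finally, we extend the results to adversarial prompts and to Gaussian comparisons.
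\end{abstract}

\section{Introduction}

Human feedback is usually collected as comparisons, because people choose between responses more reliably than they score them. The online model of this process is the \textit{dueling bandit} \citep{yue2012}. In the Bradley--Terry--Luce (BTL) model, a response is chosen from a pair with probability proportional to the exponential of its reward. The Plackett--Luce (PL) model applies the same rule to a longer menu.

Most of bandit theory is written for numerical ratings, and its results have been carried over to comparisons one structural assumption at a time. \citet{li2024} did this for Feel-Good Thompson sampling. Their algorithm FGTS.CDB is nearly optimal in the dimension and the horizon for linear rewards, and they conclude that two arms per round are enough in that case. It also handles nonlinear rewards with a bounded decoupling coefficient.

Their bounds carry a factor $e^{\Theta(B)}$, where $B$ is the range of the rewards. So does the reduction of \citet{wang2023}. The cause is \textit{saturation}: if two arms differ by $\ell$, the worse one wins about once in $e^\ell$ duels. Recent work moves the exponential factor into an additive term when an eluder-type dimension is bounded \citep{zhang2026,benyahmed2026}. Many classes are learnable from ratings without any such bound, and a learner may need precise values of very poor arms to solve them. This leads to the following question:
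\begin{center}
\textit{For an arbitrary reward class, how many comparisons does it take to replace $n$ ratings,\\ and do longer menus help?}
\end{center}

In this paper, we answer the question with matching upper and lower bounds. Our contributions are as follows:
\begin{itemize}[leftmargin=*]
\item We propose CG.DB (Calibrate and Guess for Dueling Bandits), which turns any rating algorithm into a preference algorithm. It sees the reward class only through that algorithm. Its overhead is at most $\mathrm{poly}(n,B)\exp(O(\sqrt{B\log(Bn)}))$.
\item We prove a lower bound for all algorithms, which matches the constant in the exponent when $B\le n^{o(1)}$. In particular, some classes are learnable from $\mathrm{poly}(B)$ ratings but not from $\mathrm{poly}(B)$ comparisons.
\item We determine the effect of the menu size $q$. If the rating algorithm has regret $R$ and $\log n\ll B\le n^{o(1)}$, the worst-case overhead $K$ is governed by the equation $\log K\cdot\log(qK)=\frac12B\log R$. Longer menus do help for general classes, but only exponentially long ones make the overhead polynomial.
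\item We extend both bounds to adversarially chosen prompts. We also treat Gaussian (Thurstone) comparisons, where the inverse slope of the link is $e^{\Theta(B^2)}$ and the true price is $\exp(\tilde\Theta(B^{2/3}))$.
\end{itemize}

\noindent\textbf{Notation.}
Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $x\ll y$ for $x=o(y)$, and $\tilde O,\tilde\Theta$ hide logarithmic factors. For a measure $Q$ and a function $f$, we write $Q(f)=\int f\,\mathrm dQ$.

\begin{table}[ht]
\caption{Dependence on the reward range for nonlinear rewards under the BTL model. The last column refers to the number of comparisons needed to reach a given accuracy. Under their structural assumptions, the earlier results can be better in the other parameters.}
\centering\small
\begin{tabular}{lll}
\toprule
Algorithm & Requirement on the class & Dependence on $B$\\
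\midrule
FGTS.CDB \citep{li2024} & Decoupling coefficient & factor $e^{\Theta(B)}$\\
P2R \citep{wang2023} & Eluder dimension & factor $e^{\Theta(B)}$\\
SI-CDB \citep{zhang2026} & Localized eluder dimension & additive $e^{\Theta(B)}$\\
GINOP \citep{benyahmed2026} & Locally sensitive eluder dimension & additive $e^{\Theta(B)}$\\
CG.DB (this work) & Learnable from ratings & factor $e^{\tilde O(\sqrt B)}$\\
Lower bound (this work) & Learnable from ratings & factor $e^{\Omega(\sqrt B)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\noindent\textbf{Dueling bandits and saturation.}
Linear contextual dueling bandits were studied by \citet{saha2021}, \citet{bengs2022} and \citet{li2024}. \citet{saha2021} also showed that the winner of a longer menu does not improve the worst-case linear rate. \citet{di2025} removed the exponential factor from the leading term for linear rewards. \citet{zhang2026} and \citet{benyahmed2026} did so for classes of small eluder-type dimension. \citet{chen2025} avoided exponential scaling in online RLHF by improving the comparison policy in stages and analyzing a preference-based regret. These results rely on structure in the class, and Theorem~\ref{thm:lower} shows that some structure is needed for polynomial dependence on $B$.

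\noindent\textbf{Reductions from preferences to ratings.}
\citet{ailon2014} reduced dueling bandits with a linear link to ordinary bandits, by playing against an opponent that is frozen during each epoch. Our phases follow that idea. The closest work is \citet{wang2023}, who produce approximate ratings by comparing with one fixed reference. Their query bound scales with the inverse square of the smallest slope of the link, and with the eluder dimension of the class enlarged by constant shifts. \citet{shah2016} compared the two kinds of feedback for non-adaptive estimation.

\noindent\textbf{Tools from other areas.}
We simulate Gaussian ratings using a Bernoulli factory \citep{nacu2005} and a Poisson rejection step like the one in \citet{dughmi2017}. Hiding the name of the best arm in the rewards of poor arms is a known device in structured bandits \citep{amin2011,jun2020,foster2021}. Our passage from one prompt to many follows the theory of the decision-estimation coefficient \citep{foster2021,foster2023,glasgow2023}, with the von Neumann winner of \citet{dudik2015} as the default action.

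\section{Problem Setting}

Let $\cX$ be a set of prompts and $\cA$ a finite set of arms. None of our bounds depends on $|\cA|$.

\begin{assumption}[Bounded reward]\label{ass:bounded}
The true reward $r_*$ belongs to a known class $\cF$ of functions $\cX\times\cA\to[0,B]$, where $B\ge4$.
\end{assumption}

This assumption is in force throughout. Outside Theorem~\ref{thm:context} there is a single prompt, which we drop from the notation. The \textit{gap} of an arm is $g_r(a)=\max_{a'}r(a')-r(a)$, and $g=g_{r_*}$.

\noindent\textbf{Rating feedback.}
The learner picks $a_t$, observes $r_*(a_t)$ plus independent $\mathcal N(0,1)$ noise, and incurs regret $g(a_t)$. We call $\cF$ \textit{$(n,R)$-learnable} if some algorithm has expected regret at most $R$ over $n$ rounds for every $r_*\in\cF$.

\noindent\textbf{Preference feedback.}
Fix $q\ge2$. The learner shows a menu $S=(a^1,\dots,a^{|S|})$ with $2\le|S|\le q$, in which arms may repeat. It observes a winning position $j$, drawn with probability
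\[
P_{r_*}(j\mid S)=\frac{\exp(r_*(a^j))}{\sum_{i}\exp(r_*(a^i))}.
\]
For a function $f$ on arms, $f(S)$ is its average over the menu. The regret is $\regret(T)=\sum_{t\le T}g(S_t)$. For $q=2$ these are the feedback and the regret of \citet{li2024}.

A \textit{duel} is a menu $(a,b)$. We code its outcome as $+1$ if the first position wins and $-1$ otherwise. The mean outcome is $\psi(r_*(a)-r_*(b))$, where $\psi(u)=\tanh(u/2)$. The function $\psi$ is odd, $1$-Lipschitz and concave on $[0,\infty)$, and $\psi(B)\ge1/2$. Hence
\begin{equation}\label{eq:psi}
\frac{x}{2B}-y\le\psi(x-y)\le x-\frac y{2B}\qquad\text{for }x,y\in[0,B].
\end{equation}

\noindent\textbf{Learning objective.}
We ask how long a preference learner needs to match a rating learner.

\begin{definition}\label{def:T}
Given $B$ and $q$, let $\TT(n,\epsilon)$ be the least $T\ge1$ such that every $(n,\epsilon n)$-learnable class has a preference algorithm with $\EE[\regret(T)]\le100\epsilon T$ for all of its members.
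\end{definition}

The answer is expressed through the \textit{exchange rate}
\begin{equation}\label{eq:K}
\cK(n,R)=\max_{k\in\{0,1,2,\dots\}}\ \min\Big\{\big(nR^k\big)^{1/2},\ \big(ne^Bq^{-k}\big)^{1/(k+2)}\Big\}.
\end{equation}
It is nondecreasing in $n$ and $R$, and $\sqrt n\le\cK(n,R)\le\sqrt{ne^B}$. We use the abbreviations
\[
\overline R=4\cdot10^4B^4R,\qquad\underline R=R/B^3,\qquad\overline K=\cK(n,\overline R),\qquad\underline K=\cK(n,\underline R),\qquad L=\log(BnT).
\]

\section{Algorithm Description}

CG.DB receives a rating algorithm $\alg$ with regret at most $R$ over $n$ rounds. It is built from four subroutines, which are constructed in Appendix~\ref{app:tools}.

\begin{lemma}\label{lem:tools}
Let $u=r_*(a)-r_*(b)$. The following procedures exist, and each shows only the arms $a$ and $b$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $|u|\le2$, then $\Rate(a,b)$ returns an exact sample of $\mathcal N(u,1)$, using at most $C$ duels in expectation.
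\item $\Near(a,b)$ uses at most $CL$ duels. Either it answers ``near'' and $|u|\le2$, or it names the better arm and $|u|>1$.
\item If $u\ge0$, then $\Dist(a,b,M)$ uses at most $2BM$ rounds. It returns an interval $I\subseteq[0,B]$ with $u\in I$ and $|I|\le CB\sqrt{L\max\{1,e^u/q\}/M}$.
\item If $\zeta\ge n^{-1/2}$, then $\Keep(a,b,\zeta)$ uses at most $CL/\min\{1,\max\{|u|,\zeta\}\}^2$ duels. It returns one of the two arms, with reward at least $\max\{r_*(b),r_*(a)-\zeta\}$.
\end{enumerate}
The guarantees (ii)--(iv) each hold with probability at least $1-e^{-6L}$.
\end{lemma}

\begin{algorithm}[ht]
\caption{CG.DB (cut off after $T$ rounds)}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $M=\lceil C_0B^4LR\overline K\rceil$ for a large absolute constant $C_0$. Pick any champion $\hat a$. Set $\Delta=B$.
\WHILE{$\Delta\ge80R/n$}
\STATE Make $\hat a$ the only anchor. Set $\hat a'\gets\hat a$.
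\STATE \textbf{Calibrate.} List the anchors $b_0,b_1,\dots$ from worst to best. Set $I_i\gets\Dist(b_i,b_{i-1},M)$ for $i\ge1$.\label{line:cal}
\STATE \textbf{Guess.} Build the set $V$ described below.
\FOR{each $v\in V$, repeated $\lceil9L\rceil$ times}
\STATE Call $\Run(v)$.
\STATE If it returns a new anchor, insert that arm in the list and go to line~\ref{line:cal}.
\STATE If it returns a candidate $a$, set $\hat a'\gets\Keep(a,\hat a',\Delta/4)$.
\ENDFOR
\STATE Set $\hat a\gets\hat a'$ and $\Delta\gets\Delta/2$.
\ENDWHILE
\STATE Show $(\hat a,\hat a)$ in all remaining rounds.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\Run(v)$}\label{alg:run}
\begin{algorithmic}[1]
\STATE Start a fresh copy of $\alg$. Set $m=\lceil80R/\Delta\rceil$, so that $m\le n$.
\FOR{$i=1,\dots,m$}
\STATE Receive $a_i$ from $\alg$. Let $y_i$ be the outcome of one duel $(\hat a,a_i)$. Abort if $\sum_{j\le i}y_j\ge200R$.
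\IF{$\Near(a_i,\hat a)$ answers ``near''}
\STATE Set $b\gets\hat a$.
\ELSE
\STATE Mark the step as \textit{remote}. Abort if more than $200R$ steps are remote.
\STATE Call $\Near(a_i,\cdot)$ on every other anchor. If none is near, return $a_i$ as a new anchor. Otherwise let $b$ be a near anchor.
\ENDIF
\STATE Give $\alg$ the rating $v(b)+\Rate(a_i,b)$.
\ENDFOR
\STATE Return a uniformly random one of $a_1,\dots,a_m$ as a candidate.
\end{algorithmic}
\end{algorithm}

An iteration of the while loop is a \textit{phase}, and it halves the bound $\Delta$ on the gap of the champion. Each execution of line~\ref{line:cal} starts a \textit{pass}. The calls to $\Near$ that reveal a new anchor also give its place in the list.

\noindent\textbf{Anchors and guesses.}
Every arm is rated against a nearby \textit{anchor}, so these duels are never saturated. The rewards of the anchors are unknown, and a \textit{guess} $v$ assigns them values. To build the guesses, cut each $I_i$ into
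\[
J_i=\max\big\{1,\lceil100B\sqrt R\,|I_i|\rceil\big\}
\]
equal pieces, and cut $[0,B]$ into $\lceil4B\sqrt n\rceil$ equal pieces. The set $V$ contains every $v$ for which $v(\hat a)$ is the midpoint of a piece of $[0,B]$ and each $v(b_i)-v(b_{i-1})$ is the midpoint of a piece of $I_i$.

\noindent\textbf{Comparison with earlier algorithms.}
The reduction of \citet{wang2023} measures each reward against one reference, which may be at distance $B$. The analysis of FGTS.CDB likewise uses the smallest curvature of the likelihood over the whole range. CG.DB measures only the distances that its budget can resolve and enumerates the others.

\section{Main Results}

We first state the guarantee of the reduction.

\begin{theorem}\label{thm:upper}
Let $R\ge\sqrt n$, and let $\alg$ witness that $\cF$ is $(n,R)$-learnable. For every $T$ and every $r_*\in\cF$, Algorithm~\ref{alg:main} satisfies
\[
\EE[\regret(T)]\le80\,\frac RnT+CB^8L^3\,\overline KR.
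\]
\end{theorem}

The next theorem holds for all algorithms, including those designed for the class.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_1\le1\le C_1$ with the following property. For $n\ge16$ and $\sqrt n\le R\le n$, there is a finite class that is $(t,C_1R\sqrt{t/n})$-learnable for every $t$, such that for every $T$ and every preference algorithm, some member gives
\[
\EE[\regret(T)]\ge c_1\min\Big\{\frac RnT,\ \frac{\underline KR}{B^3}\Big\}.
\]
\end{theorem}

Together the two theorems determine the price of preference feedback.

\begin{corollary}\label{cor:rate}
Let $C/\sqrt n\le\epsilon\le c$ and $R=\epsilon n$. For all $B\ge4$ and $q\ge2$,
\begin{equation}\label{eq:sandwich}
cB^{-3}\,\cK(n,c\underline R)\ \le\ \frac{\TT(n,\epsilon)}n\ \le\ C(B\log n)^{11}\,\cK(n,\overline R).
\end{equation}
If $n\to\infty$ and $B\le n^{o(1)}$, then $\TT(n,\epsilon)=n\,\cK(n,R)^{1+o(1)}$, and
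\begin{equation}\label{eq:law}
\log\TT(n,\epsilon)=(1+o(1))x+O(\log n),\qquad\text{where $x>0$ solves }\ x(x+\log q)=\tfrac12B\log R.
\end{equation}
In particular, for $q=2$, fixed $\epsilon$ and $\log n\ll B\le n^{o(1)}$,
\[
\TT(n,\epsilon)=\exp\Big((1+o(1))\sqrt{\tfrac12B\log n}\Big).
\]
\end{corollary}

\begin{remark}
The upper bound needs no relation between $B$ and $n$. By Lemma~\ref{lem:formula}, it is always at most $\mathrm{poly}(n,B)\exp(O(\sqrt{B\log(Bn)}))$. It applies to classes whose eluder dimension can be exponential, such as concave rewards \citep{agarwal2011} and ridge functions \citep{rajaraman2023}. In the other direction, take $q=2$, fixed $\epsilon$ and $n=\lceil B^4\rceil$. Then \eqref{eq:sandwich} gives $\TT(n,\epsilon)=\exp(\Theta(\sqrt{B\log B}))$, a superpolynomial separation between ratings and comparisons. This is a worst case over classes, and a structured class can be much cheaper.
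\end{remark}

\begin{remark}
Equation \eqref{eq:law} shows when two arms per round are enough. Suppose $\log n\ll B\le n^{o(1)}$. Menus with $\log q\ll\sqrt{B\log n}$ leave the leading exponent unchanged. Menus with $\log q\gg\sqrt{B\log n}$ reduce $x$ to $(1+o(1))B\log R/(2\log q)$. The quantity $\TT(n,\epsilon)$ is polynomial in $n$ if and only if $\log q=\Omega(B)$.
\end{remark}

\section{Extension to Changing Prompts and Gaussian Comparisons}

\noindent\textbf{Changing prompts.}
Now an adaptive adversary presents a prompt $x_t$ before each round. The feedback and the gaps in that round are those of $r_*(x_t,\cdot)$. Let $\cF_x=\{r(x,\cdot):r\in\cF\}$. In place of a decoupling coefficient, we require only that each prompt can be learned from ratings on its own.

\begin{assumption}\label{ass:context}
We have $|\cF|\le N$. For every $x\in\cX$ and $t\le n$, the class $\cF_x$ is $(t,R\sqrt{t/n})$-learnable.
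\end{assumption}

\begin{theorem}\label{thm:context}
Let $n\ge16$ and $\sqrt n\le R\le n$. Under Assumption~\ref{ass:context}, some preference algorithm satisfies, for every $T$ and $r_*\in\cF$,
\[
\EE[\regret(T)]\le C(B\log n)^{14}\Big(\frac RnT+\overline KR\log N\Big).
\]
Conversely, let $\log N\ge C(B+\log n)$ and $T\ge1$. There is a class satisfying Assumption~\ref{ass:context}, with every $\cF_x$ also $(t,C_1R\sqrt{t/n})$-learnable for all $t$, on which every algorithm has worst-case regret at least
\[
c(B\log n)^{-4}\min\Big\{\frac RnT,\ \underline KR\log N\Big\}.
\]
\end{theorem}

\begin{remark}
Each prompt has its own anchors and may appear only once. Even so, the overheads of different prompts do not multiply, and the number of prompts does not appear in the bound. The algorithm behind Theorem~\ref{thm:context} maintains a posterior over $\cF$, and we do not claim that it is computationally efficient.
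\end{remark}

\noindent\textbf{Gaussian comparisons.}
In the Thurstone model, a duel reports which of two independent ratings is larger. Thus $q=2$ and $\psi(u)=2\Phi(u/\sqrt2)-1$, where $\Phi$ is the standard normal distribution function. The lighter tail changes the exponent.

\begin{theorem}\label{thm:gauss}
Define $\TT(n,\epsilon)$ with Thurstone duels. If $n\to\infty$, $C/\sqrt n\le\epsilon\le c$ and $\sqrt{\log n}\ll B\le n^{o(1)}$, then
\[
\TT(n,\epsilon)=\exp\Big((1+o(1))\big(\tfrac14B\log(\epsilon n)\big)^{2/3}\Big).
\]
\end{theorem}

\section{Overview of Proof}

This section explains the main ideas and states the two lemmas behind Theorem~\ref{thm:upper}. Full proofs are in the appendices.

\subsection{Calibration and Guessing}

\noindent\textbf{Challenge 1: Distances that cannot be measured.}
The algorithm $\alg$ pulls poor arms only about $R$ times, so it tolerates a bias of order $R^{-1/2}$ on them. Measuring a distance $\ell$ to this accuracy takes about $Re^\ell/q$ rounds. A budget of $KR$ therefore resolves all distances below $\log(qK)$.

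The distances between consecutive anchors sum to at most $B$. Hence at most $B/\log(qK)$ of them remain unresolved, and each needs about $\sqrt R$ guesses. The number of guesses matches the budget when $K\approx R^{B/(2\log(qK))}$, which is \eqref{eq:law}. All guesses share the same anchors, so the calibration budget is not divided among them.

Call a guess $v$ \textit{accurate} if
\[
|v(\hat a)-r_*(\hat a)|\le\frac1{4\sqrt n}\qquad\text{and}\qquad|v(b)-r_*(b)|\le\frac1{4\sqrt n}+\frac1{100\sqrt R}\quad\text{for every anchor }b.
\]

\begin{lemma}\label{lem:count}
If all calls to $\Near$ and $\Dist$ so far met their guarantees, then there are at most $B+1$ anchors, $V$ contains an accurate guess, and $|V|\le5B\overline K$.
\end{lemma}

\noindent\textbf{Challenge 2: Wrong guesses.}
Under a wrong guess, the ratings given to $\alg$ may fit no member of $\cF$, and its guarantee says nothing. The extra duel against the champion stops such a run before it becomes expensive. The cap on remote steps limits the total bias under an accurate guess.

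\begin{lemma}\label{lem:run}
Suppose $g(\hat a)\le\Delta$ and there are at most $B+1$ anchors. Stop $\Run(v)$ if a call to $\Near$ violates its guarantee.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every $v$, the expected regret of the run is at most $CB^2LR$.
\item If $v$ is accurate, then with probability at least $1/2$ the run ends with such a violation, with a new anchor, or with a candidate of gap at most $\Delta/4$.
\end{enumerate}
\end{lemma}

\subsection{The Hard Class}

The lower bound makes the guessing unavoidable. We place $k$ poor arms at levels about $B/k$ apart. The exact reward of each one encodes a digit of the name of the best arm, and a shift common to all arms encodes one more digit. Ratings read the digits at a total cost of order $R$. Preferences never see the shift, and they see the other digits only when an arm beats an arm of a higher level. The first term in \eqref{eq:K} counts the names that ratings can read. The second is the number at which searching the names costs as much as waiting for these upsets.

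\section{Conclusion}

In this work, we determined how many preference rounds replace $n$ ratings for an arbitrary reward class. For BTL duels the worst-case price is $\exp(\tilde\Theta(\sqrt B))$, a black-box reduction attains it, and a single formula describes the effect of longer menus. The polynomial factors in $B$ are not optimized, and the sharp constant is proved only for $B\le n^{o(1)}$. It would be interesting to characterize the classes whose price is polynomial in $B$, and to attain Theorem~\ref{thm:context} with a sampling algorithm as simple as FGTS.CDB.

\appendix

\section{Proof of Main Results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:upper}}

We may assume $\overline K\le T$, since the regret never exceeds $BT$. Consider the while loop without the cutoff at $T$. A \textit{failure} is either of the following events:
\begin{itemize}[leftmargin=*]
\item A call to $\Near$, $\Dist$ or $\Keep$ violates its guarantee.
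\item A pass ends with neither a new anchor nor a candidate of gap at most $\Delta/4$.
\end{itemize}
We analyze the loop up to the first failure.

\noindent\textbf{Correctness.}
Initially $g(\hat a)\le B=\Delta$. Within a phase, $g(\hat a')$ never increases. The last pass produces a candidate of gap at most $\Delta/4$, after which $g(\hat a')\le\Delta/2$. So $g(\hat a)\le\Delta$ in every phase, and the final champion has gap below $80R/n$.

\noindent\textbf{Probability of failure.}
There are at most $CL$ phases. By Lemma~\ref{lem:count}, each has at most $B+1$ passes, and each pass has at most $CB\overline KL$ runs. A run leads to at most $CBn$ calls. The total number of calls and passes is thus at most $CB^3L^2\overline Kn\le Ce^{5L}$.

Each call fails with conditional probability at most $e^{-6L}$. Apply Lemma~\ref{lem:run}(b) to the runs of an accurate guess. It shows that a given pass causes a first failure of the second kind with probability at most $2^{-9L}\le e^{-6L}$. So a failure occurs with probability at most $C/(BnT)$, which contributes at most $C$ to the expected regret.

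\noindent\textbf{Cost of a pass.}
Calibration takes at most $2B^2M$ rounds and costs at most $2B^3M\le CB^7L\overline KR$. Each run costs at most $CB^2LR$ in expectation, by Lemma~\ref{lem:run}(a).

For a call to $\Keep$, let $w=\max\{|r_*(a)-r_*(\hat a')|,\Delta/4\}$. Each duel costs at most $5w$, because $g(\hat a')\le\Delta$. The call therefore costs at most $CLw/\min\{1,w\}^2\le CL(B+1/\Delta)$. This is at most $CBLR$, since $1/\Delta\le n/R\le R$.

A pass thus costs at most $CB^7L^2\overline KR$ in expectation. There are at most $CBL$ passes, and the rounds after the loop cost at most $80TR/n$. This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\noindent\textbf{Parameters.}
Let $\epsilon=R/n\le1$, $D=\lceil R^2/n\rceil$ and $s=\underline R^{-1/2}$. If $\underline K\le e^6\sqrt n$, take $k=0$ and $K=\sqrt n$, and ignore every mention of clue arms below.

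Otherwise let $K=\underline K$, and let $k\ge1$ attain the maximum in \eqref{eq:K}. Then $e^6\sqrt n<K\le\sqrt n\,e^{B/(k+2)}$, so $B>6(k+2)$. Set $\ell=(B-2)/k\ge6$ and $J=(K/\sqrt n)^{1/k}>1$. The inequalities $K^2\le n\underline R^k$ and $K^{k+2}\le ne^Bq^{-k}$ become
\begin{equation}\label{eq:J}
Js\le1,\qquad qKJ^2\le e^{B/k}\le e^{\ell+2}.
\end{equation}

\noindent\textbf{The class.}
A \textit{key} is an integer vector $w=(w_0,\dots,w_k)$ with $0\le w_0<\sqrt n$ and $0\le w_i<J$ for $i\ge1$. There are at least $K$ keys. The arms are a reference arm $o_0$, \textit{clue arms} $o_1,\dots,o_k$, and a \textit{target} $z=(w,j)$ for each key $w$ and each $j\in\{1,\dots,D\}$. Let $Z\ge KD$ be the number of targets. For a target $z=(w,j)$, define
\[
r_z(a)=B-2+\frac{w_0}{\sqrt n}+
\begin{cases}
\epsilon&\text{if }a=z,\\
-i\ell+w_is&\text{if }a=o_i\text{ with }i\ge1,\\
0&\text{otherwise.}
\end{cases}
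\]
The class consists of all $r_z$ and one more function $r_\varnothing$, given by the same formula with $w=0$ and no bonus $\epsilon$. All values lie in $[0,B]$. We say that $o_i$ is on level $i$, that the targets are on level $0$, and that level $0$ is the highest. Clue arms have gap at least $1$, and all other arms have gap at most $\epsilon$.

\noindent\textbf{Learning from ratings.}
For $t\le n$, playing $o_0$ costs at most $\epsilon t\le R\sqrt{t/n}$. For $t>n$, use the following three steps.
\begin{enumerate}[leftmargin=*]
\item Rate $o_0$ a total of $\lceil8n\log(4t/n)\rceil$ times, and decode $w_0$ by rounding the average. The error probability is at most $n/(2t)$, and the cost is at most $9R\log(4t/n)$.
\item Rate each clue arm $\lceil8\underline R\log(4kt/n)\rceil$ times, and decode $w_1,\dots,w_k$. If $w_0$ is correct, the total error probability is at most $n/(2t)$. Since $\underline R\ge1$ and $k\le B$, the cost is at most $9kB\underline R\log(4kt/n)\le CR\log(4t/n)$.
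\item Run the algorithm of Lemma~\ref{lem:moss} on the $D$ targets with the decoded key. If the key is correct, this costs at most $39\sqrt{Dt}+D\epsilon\le CR\sqrt{t/n}$. Wrong keys contribute at most $(n/t)\epsilon t=R$. Under $r_\varnothing$ this step costs nothing.
\end{enumerate}
The total is at most $C_1R\sqrt{t/n}$.

\noindent\textbf{Information in one menu.}
Fix $z=(w,j)$ and a menu $S$. Up to a common shift, $r_z-r_\varnothing$ equals a function $\xi$ with $\xi(z)=\epsilon$, $\xi(o_i)=w_is$ for $i\ge1$, and $\xi=0$ elsewhere. Note that $0\le\xi\le1$. Let $W$ be the winning arm under $r_\varnothing$. Since $e^y\le1+y+y^2$ for $y\le1$,
\[
\KL\big(P_{r_\varnothing}(\cdot\mid S)\,\|\,P_{r_z}(\cdot\mid S)\big)=\log\EE e^{\xi(W)-\EE\xi(W)}\le\mathrm{Var}(\xi(W)).
\]
Let $i$ be the highest level present in $S$. Centering at $\xi(o_i)$ gives
\[
\mathrm{Var}(\xi(W))\le\epsilon^2\Pr(W=z)+J^2s^2\Pr(W\text{ is not on level }i).
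\]
Every entry of $S$ on a lower level is a clue arm and wins with probability at most $e^{-\ell}$. The number of clue entries is at most $q\,g_{r_\varnothing}(S)$. By \eqref{eq:J}, the second term is therefore at most $e^2B^3g_{r_\varnothing}(S)/(KR)$.

\noindent\textbf{Regret.}
Suppose an algorithm has expected regret at most $\rho$ on every member. We may assume $\rho\le KR/(16e^2B^3)$, since otherwise we are done. Let $T'=\min\{T,\lfloor Kn/16\rfloor\}$. Let $\mathbb P_\varnothing$ and $\mathbb P_z$ be the laws of the first $T'$ rounds. By the chain rule and $\sum_z\Pr(W=z)\le1$,
\[
\frac1Z\sum_z\KL(\mathbb P_\varnothing\|\mathbb P_z)\le\frac{\epsilon^2T'}{KD}+\frac{e^2B^3\rho}{KR}\le\frac18,
\]
where we used $D\ge\epsilon^2n$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

Let $F_z\in[0,1]$ be the share of $z$ in the menu, averaged over these rounds. Since $\sum_zF_z\le1$ and $Z\ge4$, some $z$ has $\EE_zF_z\le1/Z+1/4\le1/2$. Under $r_z$, every other arm has gap at least $\epsilon$. Hence
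\[
\rho\ge\frac{\epsilon T'}2\ge\min\Big\{\frac{\epsilon T}2,\frac{KR}{64}\Big\}.
\]
Since $K\ge e^{-6}\underline K$, the theorem follows. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}\label{app:cor}

For the upper bound in \eqref{eq:sandwich}, take $T=\lceil C'(B\log n)^{11}\overline Kn\rceil$. Since $\overline K\le\sqrt{ne^B}$, we have $L\le C(B+\log n)+\log C'$. For a large constant $C'$, the second term in Theorem~\ref{thm:upper} is at most $20\epsilon T$.

For the lower bound, let $A=200/c_1$ and
\[
n'=\lfloor n/(AC_1)^2\rfloor,\qquad R'=A\epsilon n'.
\]
The range of $\epsilon$ ensures $n'\ge16$ and $\sqrt{n'}\le R'\le n'$. The class of Theorem~\ref{thm:lower} for $(n',R')$ is $(n,\epsilon n)$-learnable, because $C_1A\epsilon\sqrt{nn'}\le\epsilon n$. It forces regret at least $200\epsilon T$ for every $T\le n'\cK(n',R'/B^3)/B^3$. Finally, $\cK(n',\cdot)\ge\sqrt{n'/n}\,\cK(n,\cdot)$ and $R'\ge cR$. This proves \eqref{eq:sandwich}.

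By \eqref{eq:K}, we have $\cK(n,R^{1+\eta})\le\cK(n,R)^{1+\eta}$ for all $R\ge1$ and $\eta\ge0$. If $B\le n^{o(1)}$, then both $c\underline R$ and $\overline R$ equal $R^{1+o(1)}$, since $R\ge\sqrt n$. The prefactors in \eqref{eq:sandwich} are $\cK(n,R)^{o(1)}$, since $\cK\ge\sqrt n$. So $\TT=n\cK(n,R)^{1+o(1)}$, and Lemma~\ref{lem:formula} gives \eqref{eq:law}. In the last case of the corollary, $x=(1+o(1))\sqrt{\frac12B\log n}\gg\log n$. \qed

\subsection{Proof of Theorem~\ref{thm:context}}

For a mixture $\bar P$ of the choice models $P_r$ at one prompt, let
\[
h_r(S)=1-\sum_j\sqrt{P_r(j\mid S)\bar P(j\mid S)}
\]
be the squared Hellinger distance. The next lemma converts algorithms for one prompt into a rule for a single round. Its proof is in Appendix~\ref{app:design}.

\begin{lemma}\label{lem:design}
Let $\Gamma\ge1$. Suppose that for every $m\le\bar m$, some preference algorithm has expected regret at most $\Gamma\sqrt m$ over $m$ rounds on every member of $\cF_x$. Then for every mixture $\bar P$ there is a distribution $p$ over menus such that, for all $r\in\cF_x$,
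\[
p(g_r)\le CB^2\Gamma\Big(\frac{\log(e\bar m)}{\sqrt{\bar m}}+\sqrt{\bar m}\;p(h_r)\Big).
\]
\end{lemma}

\noindent\textbf{Upper bound.}
We check the hypothesis of Lemma~\ref{lem:design} with
\[
\bar m=\lfloor\overline Kn\rfloor,\qquad\Gamma=C(B\log n)^{11}R\sqrt{\overline K/n}.
\]
For $m<\overline K$, the regret is at most $Bm\le B\sqrt{\overline Km}\le\Gamma\sqrt m$. For $\overline K\le m\le\bar m$, let $t=\lceil m/\overline K\rceil\le\min\{n,2m/\overline K\}$, and apply Theorem~\ref{thm:upper} with the pair $(t,R\sqrt{t/n})$. By monotonicity of $\cK$, the regret is at most
\[
\frac{80mR}{\sqrt{nt}}+C(B\log n)^{11}\overline KR\sqrt{t/n}\le\Gamma\sqrt m.
\]

Put the uniform prior on $\cF$, and let $\bar P_t$ be the posterior mixture of the choice models at prompt $x_t$. In round $t$, draw $S_t$ from the distribution that Lemma~\ref{lem:design} gives for $\bar P_t$. The product of the predictive probabilities of the observed outcomes is at least $1/N$ times their likelihood under $r_*$. Taking logarithms and expectations,
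\[
\sum_t\EE\,\KL\big(P_{r_*}(\cdot\mid x_t,S_t)\,\|\,\bar P_t(\cdot\mid S_t)\big)\le\log N.
\]
The squared Hellinger distance is at most the KL divergence. Summing the bound of the lemma gives
\[
\EE[\regret(T)]\le CB^2\Gamma\Big(\frac{T\log(e\bar m)}{\sqrt{\bar m}}+\sqrt{\bar m}\log N\Big).
\]
This is the claimed bound, because $\log(e\bar m)\le C(B+\log n)$.

\noindent\textbf{Lower bound.}
The class in Appendix~\ref{app:lower} has $N_0\le2^{k+1}KD+1$ members, so $\log N_0\le C(B+\log n)$. We showed there that it is $(t,R\sqrt{t/n})$-learnable for $t\le n$.

Take $d=\min\{T,\lfloor\log N/\log N_0\rfloor\}$ prompts, and let $\cF$ be the product of $d$ copies of this class. Present each prompt $\lfloor T/d\rfloor$ times. By the minimax theorem, some prior on one copy has Bayes regret at least the bound of Theorem~\ref{thm:lower} at horizon $\lfloor T/d\rfloor$. Under the product prior, feedback on the other prompts can be simulated without knowing this copy, so the Bayes regrets add up. The total is at least $c\min\{TR/n,d\underline KR/B^3\}$, which implies the claim for either value of $d$. \qed

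\subsection{Proof of Theorem~\ref{thm:gauss}}

Let $R=\epsilon n$ and $x=(\frac14B\log R)^{2/3}$, so that $x\gg\log n$. Fix $\eta\in(0,1)$ and let $n$ be large.

\noindent\textbf{Upper bound.}
Inequality \eqref{eq:psi} and the constructions of $\Rate$, $\Near$ and $\Keep$ hold for the Thurstone link. In $\Dist$, use duels only. The worse arm wins with probability $p(u)=\Phi(-u/\sqrt2)\le e^{-u^2/4}$, so $|(\sqrt p)'(u)|\ge ce^{-u^2/8}$ for $u\ge0$. The proof of Lemma~\ref{lem:tools}(iii) then gives the same length bound with $e^{(u+1)^2/4}$ in place of $\max\{1,e^u/q\}$.

Run Algorithm~\ref{alg:main} with $K=e^{(1+\eta)x}$ in place of $\overline K$. As in \eqref{eq:Ji} below, $J_i>1$ forces $J_i\le\overline R^{1/2}$ and $e^{(\ell_i+1)^2/4}>K$. The latter implies $\ell_i\ge2\sqrt x$, so at most $B/(2\sqrt x)$ indices have $J_i>1$. Hence
\[
|V|\le5B\sqrt n\,\overline R^{B/(4\sqrt x)}=5Be^{(1+o(1))x}\le5BK.
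\]
The proof of Theorem~\ref{thm:upper} used the definition of $\overline K$ only through this count. It gives $\TT\le e^{(1+\eta+o(1))x}$.

\noindent\textbf{Lower bound.}
Use the class of Appendix~\ref{app:lower} for the pair $(n',R')$ of Appendix~\ref{app:cor}, now with
\[
k=\Big\lfloor\frac{B-2}{2\sqrt x+1}\Big\rfloor=(1+o(1))\frac{2x}{\log R},\qquad J=\sqrt{R'/B^3}.
\]
The rating analysis is unchanged, so the class is $(n,\epsilon n)$-learnable. It has $Z\ge J^k=e^{(1-o(1))x}$ targets.

Arms on different levels differ by at least $\ell-1\ge2\sqrt x$, so the worse one wins with probability at most $e^{-x}$. Let $T\le e^{(1-\eta)x}$. Making the better arm win all such duels changes the law of the $T$ rounds by $o(1)$ in total variation, under every member. After this change, $r_z$ and $r_\varnothing$ differ only on duels that involve $z$, with KL divergence at most $C$ each. The average divergence over $z$ is at most $2CT/Z=o(1)$. So some $z$ has $\EE_zF_z=o(1)$, and the regret under $r_z$ is at least $(1-o(1))A\epsilon T>100\epsilon T$. Since $\eta$ was arbitrary, the theorem follows. \qed

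\section{Proof of Lemmas Used in Appendix~\ref{app:main}}

\subsection{Proof of Lemma~\ref{lem:tools}}\label{app:tools}

\noindent\textbf{(i)} For $|u|\le2$, the winning probability $(1+\psi(u))/2$ lies in a fixed closed subinterval of $(0,1)$, and $u$ is a real-analytic function of it. By Lemma~\ref{lem:factory}, we can flip coins with head probabilities $(3-u)/6$ and $(3+u)/6$, using $C$ duels per flip in expectation.

Draw $z$ with density proportional to $e^{-z^2/2+3|z|}$. Flip a Poisson number of coins, with mean $6|z|$, each with head probability $(3-\mathrm{sign}(z)u)/6$. Accept $z$ if none shows heads, and otherwise start again. Given $z$, the acceptance probability is $e^{-3|z|+uz}$. The accepted value therefore has density proportional to $e^{-z^2/2+uz}$, which is the density of $\mathcal N(u,1)$. One attempt uses at most $C$ duels in expectation and succeeds with probability at least $c$.

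\noindent\textbf{(ii)} Let $\bar y$ be the average outcome of $\lceil CL\rceil$ duels. Answer ``near'' if $|\bar y|\le\psi(3/2)$, and otherwise follow the sign of $\bar y$. Hoeffding's inequality gives the guarantee.

\noindent\textbf{(iii)} Let $\nu$ range over the powers of two in $[1,\min\{q-1,e^B\}]$, of which there are at most $2B$. For each $\nu$, show $M$ times the menu with one copy of $a$ and $\nu$ copies of $b$. A copy of $b$ wins with probability $p_\nu(u)=\nu/(\nu+e^u)$. Let $\hat p_\nu$ be the observed frequency, let $\beta=\sqrt{8L/M}$, and return
\[
I=\big\{u'\in[0,B]:\ |\sqrt{p_\nu(u')}-\sqrt{\hat p_\nu}|\le\beta\text{ for all }\nu\big\},
\]
or $[0,B]$ if this set is empty. It is an interval because each $p_\nu$ is monotone. The Bernoulli divergence satisfies $\mathrm{kl}(y,p)\ge(\sqrt y-\sqrt p)^2$. By Chernoff's bound, $u$ satisfies all the constraints except with probability $4Be^{-8L}\le e^{-6L}$.

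On that event, consider the largest $\nu$ in the list with $\nu\le e^u$. Then $\frac18\min\{1,qe^{-u}\}\le p_\nu(u)\le\frac12$. Within distance $1$ of $u$, we have $|(\sqrt{p_\nu})'|=\frac12\sqrt{p_\nu}(1-p_\nu)\ge c\sqrt{p_\nu(u)}$. By monotonicity, every $u'\in I$ satisfies
\[
c\sqrt{p_\nu(u)}\,\min\{1,|u'-u|\}\le2\beta.
\]
Since $|u'-u|\le B\min\{1,|u'-u|\}$, the length bound follows.

\noindent\textbf{(iv)} Let $\bar y_t$ be the average outcome of the first $t$ duels $(a,b)$, and let $\beta_t=\sqrt{C'L/t}$. Return $a$ as soon as $\bar y_t>\beta_t$. Otherwise return $b$ as soon as $\bar y_t<-\beta_t$ or $2\beta_t<\psi(\zeta)$.

There are at most $CC'Ln$ duels. For a large constant $C'$, Hoeffding's inequality and a union bound show that $|\bar y_t-\psi(u)|\le\beta_t$ at all these times, with probability at least $1-e^{-6L}$. On this event, $a$ is returned only if $u>0$, and it is returned whenever $u\ge\zeta$. The test has stopped by the time $2\beta_t<\psi(\max\{|u|,\zeta\})$. Since $\psi(y)\ge c\min\{1,y\}$ for $y\ge0$, the bound on the number of duels follows. \qed

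\subsection{Proof of Lemma~\ref{lem:count}}

Let $\ell_i=r_*(b_i)-r_*(b_{i-1})$. An arm becomes an anchor only if $\Near$ separates it from all existing anchors. So the list is correctly ordered, $\ell_i>1$, and $\sum_i\ell_i\le B$. In particular there are at most $B$ distances. Each $\ell_i$ lies in $I_i$, whose pieces have length at most $1/(100B\sqrt R)$. Choosing the pieces that contain $r_*(\hat a)$ and the $\ell_i$ gives an accurate guess.

If $J_i>1$, then $J_i\le200B\sqrt R\,|I_i|$. Use first $|I_i|\le B$, and then Lemma~\ref{lem:tools}(iii) with $C_0$ large. This gives
\begin{equation}\label{eq:Ji}
J_i^2\le\overline R\qquad\text{and}\qquad1<J_i^2\le\max\{1,e^{\ell_i}/q\}/\overline K.
\end{equation}
Since $\overline K\ge1$, the maximum must equal $e^{\ell_i}/q$. Let $k$ be the number of indices with $J_i>1$. Then
\[
n\prod_iJ_i^2\le\min\big\{n\overline R^k,\ ne^Bq^{-k}\overline K^{-k}\big\}\le\overline K^2.
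\]
The last step holds because, by \eqref{eq:K}, either $n\overline R^k\le\overline K^2$ or $ne^Bq^{-k}\le\overline K^{k+2}$. Hence $|V|\le5B\sqrt n\prod_iJ_i\le5B\overline K$. \qed

\subsection{Proof of Lemma~\ref{lem:run}}

\noindent\textbf{(a)} Let $\tau\le m$ be the number of steps started. Given the past and $a_i$, the mean of $y_i$ is $\psi(g(a_i)-g(\hat a))$, which is at least $g(a_i)/(2B)-\Delta$ by \eqref{eq:psi}. The abort rule ensures $\sum_{i\le\tau}y_i\le200R+1$. Also $m\Delta\le80R+B$. By optional stopping,
\[
\EE\sum_{i\le\tau}g(a_i)\le2B(200R+1+m\Delta)\le CB^2R.
\]
Step $i$ uses at most $CL$ duels between $a_i$ and $\hat a$ in expectation, and each costs at most $g(a_i)+\Delta$. At most $200R$ remote steps use further duels. Each of them uses at most $CBL$ in expectation, at a cost of at most $B$ per duel. The total is at most $CB^2LR$.

\noindent\textbf{(b)} Record the randomness of the run, the outcomes $y_i$, the answers of $\Near$ and the ratings given to $\alg$. Do not record the duels inside $\Rate$. Given the record so far, the rating in step $i$ has law $\mathcal N(r_*(a_i)+v(b)-r_*(b),1)$.

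Compare this with the \textit{ideal} run, in which the law is $\mathcal N(r_*(a_i),1)$ and all other rules are the same. At most $200R$ ratings use an anchor other than $\hat a$. By the chain rule, the KL divergence between the two records is at most
\[
\frac12\Big(\frac{2m}{16n}+\frac{2\cdot200R}{10^4R}\Big)\le\frac18.
\]
Their total variation distance is thus at most $1/4$.

In the ideal run, continue $\alg$ on true ratings up to step $m$ even after the run stops. Then $G=\sum_{i\le m}g(a_i)$ satisfies $\EE G\le R$. The conclusion of (b) can fail in three ways.
\begin{itemize}[leftmargin=*]
\item \textit{The sum of the $y_i$ reaches $200R$.} The conditional mean of $y_i$ is at most $g(a_i)$. By Doob's inequality, the expected maximum of the partial sums is at most $R+2\sqrt m\le3R$. This has probability at most $3/200$.
\item \textit{More than $200R$ steps are remote.} If $\Delta>1$, then $m\le200R$ and this is impossible. If $\Delta\le1$, a remote arm differs from $\hat a$ by more than $1$ while $g(\hat a)\le1$, so its gap exceeds $1$. Then $G>200R$, which has probability at most $1/200$.
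\item \textit{The candidate has gap above $\Delta/4$.} This has probability at most $4R/(m\Delta)\le1/20$.
\end{itemize}
These probabilities and the total variation distance sum to less than $1/2$. \qed

\subsection{Proof of Lemma~\ref{lem:design}}\label{app:design}

\noindent\textbf{A surrogate gap.}
Let $\bar s(b,a)$ be the mean outcome of the duel $(b,a)$ under $\bar P$. This matrix is skew-symmetric. By the minimax theorem, there is a distribution $\pi$ over arms such that
\[
\bar g(a):=\EE_{b\sim\pi}\bar s(b,a)\in[0,1]\quad\text{for all }a,\qquad\pi(\bar g)=0.
\]
Let $\tilde g_r(a)=\EE_{b\sim\pi}\psi(g_r(a)-g_r(b))$ be the same quantity under $r$. By \eqref{eq:psi},
\begin{equation}\label{eq:surrogate}
\frac{g_r(S)}{2B}-\pi(g_r)\le\tilde g_r(S)\le g_r(S)-\frac{\pi(g_r)}{2B}.
\end{equation}
For a menu $S$, let $S^\pi$ be the random duel $(b,a)$ with $b\sim\pi$ and $a$ uniform in $S$. Set $d_r(S)=h_r(S)+\EE h_r(S^\pi)$. Total variation is at most $\sqrt{2h_r}$, so
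\begin{equation}\label{eq:close}
|\tilde g_r(S)-\bar g(S)|\le\sqrt{8d_r(S)}.
\end{equation}

\noindent\textbf{One scale.}
Fix $m\le\bar m$, and let $G=\Gamma\sqrt m$ and $\Delta_m=8BG/m$. Simulate the algorithm for horizon $m$ with outcomes drawn from $\bar P$. Let $\tau$ be the first time at which $\sum_{i\le\tau}\bar g(S_i)\ge4G$, or $m$ if there is none. Let $Q_m(S)$ be the expected number of $i\le\tau$ with $S_i=S$. Then $Q_m$ has mass at most $m$, and $Q_m(\bar g)\le5G$. We claim that for $r\in\cF_x$,
\begin{equation}\label{eq:detect}
\pi(g_r)\ge\Delta_m\quad\Longrightarrow\quad Q_m(d_r)\ge1/128.
\end{equation}

Suppose not. By Markov's inequality, the event $E=\{\sum_{i\le\tau}d_r(S_i)\le1/32\}$ has probability at least $3/4$ under $\bar P$. Stop the simulation at time $\tau$, or earlier if the running sum of $d_r$ exceeds $1/32$, without observing the outcome of the last menu. The stopped record determines $E$.

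The Hellinger affinity between the laws of this record under $\bar P$ and under $P_r$ equals $\EE'\prod_i(1-h_r(S_i))$. Here the product runs over the observed outcomes, and $\EE'$ draws each outcome from the normalized geometric mean of $\bar P$ and $P_r$. The product is always at least $1-1/32$. So the total variation distance is at most $1/4$, and $E$ has probability at least $1/2$ under $r$.

On $E$, inequality \eqref{eq:close} and Cauchy--Schwarz give $\sum_{i\le\tau}|\tilde g_r(S_i)-\bar g(S_i)|\le\sqrt m/2\le G$. By \eqref{eq:surrogate},
\[
\sum_{i\le\tau}g_r(S_i)\ge\sum_{i\le\tau}\bar g(S_i)+\frac{\tau\,\pi(g_r)}{2B}-G\ge3G.
\]
The last step holds because either the first sum is at least $4G$, or $\tau=m$ and the second term is. The expected regret under $r$ is then at least $3G/2$. This contradiction proves \eqref{eq:detect}.

\noindent\textbf{All scales.}
Let $Q=\sum_m\Delta_mQ_m$, summed over the powers of $4$ in $[1,\bar m]$. Its mass is at most $\gamma:=16B\Gamma\sqrt{\bar m}$, and $Q(\bar g)\le40B\Gamma^2\log(e\bar m)$. Let $p_0$ be $Q/\gamma$, with the remaining mass placed on a duel between two independent draws from $\pi$. Then
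\begin{equation}\label{eq:cost}
p_0(\bar g)\le3\Gamma\log(e\bar m)/\sqrt{\bar m}.
\end{equation}
The numbers $\Delta_m$ start above $B$, halve at each scale, and end at most $16B\Gamma/\sqrt{\bar m}$. Unless $\pi(g_r)$ is below all of them, some scale has $\Delta_m\le\pi(g_r)<2\Delta_m$. So \eqref{eq:detect} gives
\begin{equation}\label{eq:anchor}
\pi(g_r)\le16B\Gamma/\sqrt{\bar m}+256\gamma\,p_0(d_r).
\end{equation}

To sample from $p$, draw $S\sim p_0$, and show $S$ or $S^\pi$ with equal probability. Then $p_0(d_r)=2p(h_r)$. By \eqref{eq:surrogate} and \eqref{eq:close},
\[
p(g_r)\le p_0(g_r)+\pi(g_r)\le2B\Big(p_0(\bar g)+4\sqrt{p(h_r)}\Big)+(2B+1)\pi(g_r).
\]
Insert \eqref{eq:cost} and \eqref{eq:anchor}, and use $2\sqrt{p(h_r)}\le\bar m^{-1/2}+\sqrt{\bar m}\,p(h_r)$. \qed

\section{Auxiliary Lemmas}

\begin{lemma}[\citealt{nacu2005}]\label{lem:factory}
Let $I\subset(0,1)$ be a closed interval and let $f:I\to(0,1)$ be real analytic. Given independent flips of a coin with unknown head probability $p\in I$, one can produce a flip with head probability exactly $f(p)$. The number of flips used has exponential tails, uniformly over $p\in I$.
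\end{lemma}

\begin{lemma}[MOSS, Theorem 9.1 in \citealt{lattimore2020}]\label{lem:moss}
For $D$ arms with $1$-subgaussian noise, there is an algorithm whose expected regret over $t$ rounds is at most $39\sqrt{Dt}$ plus the sum of the gaps.
\end{lemma}

\begin{lemma}\label{lem:formula}
Let $R>1$, and let $x>0$ solve $x(x+\log q)=\frac12B\log R$. Then $e^x/R\le\cK(n,R)\le\sqrt n\,e^x$.
\end{lemma}
\begin{proof}
Let $k_0=2x/\log R$, so that $B=k_0(x+\log q)$. For $k\le k_0$, the first term in \eqref{eq:K} is at most $\sqrt n\,e^x$. For $k>k_0$, we have $B-k\log q\le kx$, so the second term is at most $\sqrt n\,e^x$.

For the lower bound, take $k=\lfloor k_0\rfloor$. The first term is at least $e^x/\sqrt R$. The logarithm of the second is at least $k_0x/(k_0+2)\ge x-2x/k_0=x-\log R$.
\end{proof}

\end{document}
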